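# EXISTENCE AND NON-EXISTENCE OF AIC-TYPE ORACLE INEQUALITIES FOR COPULA MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one can choose among finitely many copula models, with unknown continuous margins, so that the squared Hellinger risk is at most a constant times the best sum of approximation error and dimension over sample size. For finite-dimensional models with positive, continuously differentiable densities satisfying a moment bound at the edge of the unit cube, we give a necessary and sufficient condition. Necessity holds for all procedures, and sufficiency holds for one rank-based criterion under an arbitrary true copula. The condition is met by all lists of such families that are analytic on compact parameter sets. This covers Gaussian, Student, Clayton and Gumbel families, although the correction term of the Copula Information Criterion can then be infinite. The condition fails for a certain pair of infinitely differentiable one-parameter families. Each of the two can be estimated at rate $1/n$, but the minimax rate over their union is $\log n/(n\log\log n)$. Under our assumptions no list is worse.

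*Key words and phrases.* Adaptation, AIC, copulae, Hellinger distance, minimax risk, model selection, multivariate rank statistics.

## 1. Introduction and summary

A model selection rule should perform about as well as the best candidate model would have performed alone. The AIC pursues this aim by charging each model for its number of parameters. The finite-sample form of the aim is an oracle inequality, which bounds the risk by approximation error plus dimension over sample size (Barron, Birgé & Massart, 1999).

Grønneberg & Hjort (2014) carried Akaike's bias calculation over to copula models fitted by maximum pseudo likelihood. They found an additional term caused by the estimated margins. It involves a matrix $\Upsilon$ of weighted integrals of second derivatives of the log-density, and it is infinite for most popular copulas. They concluded that these models have no AIC-like formula, and suggested that empirical margins hide differences between copula densities near the edge of the cube. Their argument concerns a bias expansion for one estimator. It leaves open whether the aim of the AIC can be reached by another method, and whether $\Upsilon$ decides the matter. We answer both questions for Hellinger loss.

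Let $X_1,\dots,X_n$ be independent observations in $\mathbb R^d$, $d\ge2$, with copula $C^\circ$ and unknown continuous margins $F_\perp$. Write $h^2(P,Q)=\int(\sqrt{\mathrm dP}-\sqrt{\mathrm dQ})^2$. We are given a finite list of models $\mathcal M_a$, each a set of copula densities of dimension $p_a$, with union $\mathcal M$. We say that estimators $\hat c_n$ have the *AIC property* if, for some constant $A$,

$$
\mathbb E\,h^2(C^\circ,\hat c_n)\le A\min_a\Big\{h^2(C^\circ,\mathcal M_a)+\frac{p_a}{n}\Big\}
\quad\text{for all } n,\ C^\circ \text{ and } F_\perp. \tag{1}
$$

When the margins are known, such estimators exist for every list (Birgé, 2006; Baraud & Birgé, 2018). We also use the minimax risk

$$
R_n(\mathcal M)=\inf_{\hat C}\ \sup_{c\in\mathcal M}\ \sup_{F_\perp}\ \mathbb E_{c,F_\perp}h^2(c,\hat C).
$$

The infimum is over all estimators, whether or not they are based on ranks.

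Throughout, the candidates satisfy a moment bound on the derivatives of their log-densities (Condition 1), and the models have finite metric dimension (Condition 2). Nothing is assumed about $C^\circ$. There are three main results.

The first is a characterization. Let $\rho_m(c,c')$ be the Hellinger distance between $c$ and $c'$ after each coordinate $u_j$ has been replaced by a binomial $(m,u_j)$ count. Theorem 3 shows that estimators with the AIC property exist **if and only if**

$$
h^2(c,c')\le \text{const}\cdot\{\rho_m^2(c,c')+1/m\}\quad\text{for all } c,c'\in\mathcal M \text{ and } m\ge1. \tag{2}
$$

If (2) fails, no estimator attains the rate $1/n$ even when one of the models is correct. The key to necessity is that the Hájek projection of every rank test is smooth, with a bound free of $n$ (Lemma 4).

The second result is that (2) holds for all lists of analytic families with compact parameter sets, however the families intersect or touch (Theorem 4). An infinite $\Upsilon$ is therefore no obstacle to (1).

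The third result is that non-existence does occur. Theorem 5 gives two fixed, infinitely differentiable one-parameter families for which no procedure has the AIC property. Every member of these families has a finite $\Upsilon$. Not knowing which family is correct multiplies the minimax risk by a factor of exact order $\log n/\log\log n$.

Earlier work on unknown margins is largely asymptotic at a fixed distribution, or local within one model. Examples are Genest, Ghoudi & Rivest (1995), Chen & Fan (2005) and Hoff, Niu & Wellner (2014). Ko & Hjort (2019) treat parametric margins. Autin, Le Pennec & Tribouley (2010) obtain nonparametric rates from ranks, and Poignard & Fermanian (2022) give finite-sample bounds under restricted strong convexity. The closest result we know is the oracle inequality of Alquier et al. (2023). It holds for any family, but its loss is a maximum mean discrepancy with a smooth kernel, which is weaker than $h$. Theorem 5 shows that no equally general inequality holds for Hellinger loss.

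Section 2 constructs the criterion and Section 3 proves the characterization. Sections 4 and 5 treat analytic and smooth families. Technical proofs are gathered in the appendix.

We write $x\lesssim y$ when $x$ is at most $y$ times a constant depending only on $d$. For a density $c$ we put $s=\sqrt c$ and $\zeta_j=\partial_j\log c$, where $\partial_j=\partial/\partial u_j$. Likewise $s'=\sqrt{c'}$ for a second density $c'$. The $L^2$ norm is $\|\cdot\|$, the integral of $g$ under $P$ is $Pg$, and $u_{-j}$ is $u$ without its $j$th coordinate.

## 2. A rank-based selection criterion

### 2.1. Conditions on the candidate models

**Condition 1.** *Every candidate density is positive and continuously differentiable on $(0,1)^d$. There is a $K\ge1$ such that, for every candidate, every $j$ and every $u_j\in(0,1)$,*

$$
\int|u_j(1-u_j)\zeta_j(u)|^4\,c(u)\,\mathrm du_{-j}\le K^2 .
$$

This allows unbounded densities and tail dependence; see Example 1. By Fatou's lemma, $\int c\,\mathrm du_{-j}\le1$ for every $u_j$, with equality almost everywhere. The Cauchy–Schwarz inequality then gives

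$$
\int\zeta_j^2c\,\mathrm du_{-j}\le K\{u_j(1-u_j)\}^{-2}. \tag{3}
$$

Let $c(x,\cdot)$ be the section of $c$ at $u_j=x$. Integrating $\partial_jc^{1/r}=c^{1/r}\zeta_j/r$ and using Minkowski's inequality, we obtain

$$
\|c^{1/r}(x,\cdot)-c^{1/r}(y,\cdot)\|_{L^r}\le\min\big\{2^{1/r},\ \sqrt K\,|\operatorname{logit}x-\operatorname{logit}y|\big\},\qquad r=2,4. \tag{4}
$$

**Condition 2.** *There are numbers $p_a\ge1$ with $\sum_ae^{-p_a}\le1$ such that the following holds for all $\varepsilon>0$ and $x\ge1$. A subset of $\mathcal M_a$ whose points are more than $\varepsilon$ apart has at most $(2x)^{p_a}$ points in any Hellinger ball of radius $x\varepsilon$.*

A model that is bi-Lipschitz equivalent to a subset of $\mathbb R^k$ satisfies the packing bound with $p_a$ a multiple of $k$, the multiple depending on the Lipschitz constants. The summability requirement is met by adding the logarithm of the number of models.

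The link with Grønneberg & Hjort (2014) is the quantity

$$
\Lambda(c)=\sum_{j=1}^d\int u_j(1-u_j)\zeta_j^2\,c\,\mathrm du .
$$

It equals $-2\operatorname{Tr}\Upsilon$ when $c$ is the true density and $\int c\,\mathrm du_{-j}=1$ may be differentiated twice under the integral sign. Condition 1 allows $\Lambda(c)$ to diverge logarithmically. Even so, a change of margins has a controlled effect.

**Lemma 1.** *Let $c$ satisfy Condition 1, and let $G_1,\dots,G_d$ be piecewise linear increasing bijections of $[0,1]$. Put $c_G(u)=c(G_1(u_1),\dots,G_d(u_d))\prod_jG_j'(u_j)$. Then*

$$
h^2(c,c_G)\lesssim K\sum_j\big\|1-\sqrt{G_j'}\big\|^2 .
$$

*Proof.* See Appendix A.1. □

### 2.2. Binomial smoothing

Let $n\ge d+1$ and $m=\lfloor n/(d+1)\rfloor$. Form disjoint blocks of $m$ observations, numbered $0,\dots,d$, with $X_1,\dots,X_m$ in block $0$. For $i\le m$, let $N_{ij}$ count the observations in block $j$ whose $j$th coordinate is at most $X_{ij}$. The vectors $N_i=(N_{i1},\dots,N_{id})$ are functions of the ranks. When the copula has density $c$, each of them has the law

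$$
B_c(r)=\int\prod_{j=1}^d\binom m{r_j}u_j^{r_j}(1-u_j)^{m-r_j}\,c(u)\,\mathrm du,\qquad r\in\{0,\dots,m\}^d .
$$

The same kernel underlies Bernstein copulas (Sancetta & Satchell, 2004).

For any $m\ge1$ put $\rho_m(c,c')=h(B_c,B_{c'})$. Deleting a random trial turns a binomial $(m+1,u)$ count into a binomial $(m,u)$ count. Hence $\rho_m\le\rho_{m+1}\le h$.

Define $\beta_m$ as the smallest number in $[1,\infty)$ such that

$$
h^2(c,c')\le\beta_m\{\rho_m^2(c,c')+K/m\}\quad\text{for all } c,c'\in\mathcal M. \tag{5}
$$

Thus (2) says that $\sup_m\beta_m<\infty$. The number $\beta_m$ depends on the list and not on the data. Its role resembles that of the modulus of continuity of Donoho & Liu (1991).

The $N_i$ are dependent, but their sums obey a Bernstein-type bound that does not involve $\Lambda$.

**Lemma 2.** *Let $\bar c$ satisfy Condition 1 and let $C^\circ$ be any copula. For $g:\{0,\dots,m\}^d\to[-1,1]$ and $x>0$, with probability at least $1-2e^{-x}$,*

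$$
\sum_{i=1}^mg(N_i)\le mB_{\bar c}\big(g+\tfrac18g^2\big)+\kappa_0\{mh^2(C^\circ,\bar c)+Kx\},
$$

*where $\kappa_0\ge1$ depends only on $d$.*

*Proof.* See Appendix A.2. □

### 2.3. The criterion and its risk

We apply the $\rho$-estimation device of Baraud & Birgé (2018) to the laws $B_c$. Put

$$
\psi_{c,c'}=\frac{\sqrt{B_{c'}}-\sqrt{B_c}}{\sqrt{B_{c'}}+\sqrt{B_c}},\qquad Z(c,c')=\sum_{i=1}^m\psi_{c,c'}(N_i)=-Z(c',c).
$$

Let $q_a=Kp_a\log(e\beta_m)$. Let $S_a$ be a maximal subset of $\mathcal M_a$ whose points are more than $\varepsilon_a=\sqrt{q_a/m}$ apart. It is finite by Condition 2. Let $S$ be the disjoint union of the $S_a$, and write $q(c)=q_a$ for $c\in S_a$. We select a minimizer $\hat c$ over $S$ of

$$
\operatorname{crit}(c)=\max_{c'\in S}\{Z(c,c')-\kappa q(c')\}+\kappa q(c). \tag{6}
$$

The constant $\kappa$ depends only on $d$ and is fixed in the next proof.

**Theorem 1.** *Under Conditions 1 and 2, for every $n\ge d+1$, every copula $C^\circ$ and all continuous margins,*

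$$
\mathbb E\,h^2(C^\circ,\hat c)\lesssim\beta_m\min_a\Big\{h^2(C^\circ,\mathcal M_a)+\frac{Kp_a\log(e\beta_m)}n\Big\}. \tag{7}
$$

*Moreover, for every $\bar c\in S$,*

$$
\mathbb E\,\rho_m^2(\bar c,\hat c)\lesssim h^2(C^\circ,\bar c)+q(\bar c)/m. \tag{8}
$$

*Proof.* Fix $\bar c\in S$. For $c\in S$ abbreviate $\psi=\psi_{\bar c,c}$ and $\rho=\rho_m(\bar c,c)$. For $x,y>0$,

$$
x^2\,\frac{y-x}{y+x}-\frac{y^2-x^2}4=-\frac{(y-x)^2(3x+y)}{4(x+y)}\le-\frac{(y-x)^2}4 .
$$

Summing this with $x^2=B_{\bar c}(r)$ and $y^2=B_c(r)$ gives $B_{\bar c}\psi\le-\rho^2/4$. Also $B_{\bar c}\psi^2\le\rho^2$. Hence $B_{\bar c}(\psi+\psi^2/8)\le-\rho^2/8$.

For $\xi>0$ and $c\in S_a$ let

$$
x_c=\xi+p_a\big\{4+\log\big(1+h^2(\bar c,c)/\varepsilon_a^2\big)\big\}.
$$

Apply Condition 2 to the balls of radius $2^i\varepsilon_a$ around $\bar c$. This gives

$$
\sum_{c\in S_a}e^{-x_c}\le e^{-\xi-4p_a}\Big\{2^{p_a}+\sum_{i\ge1}2^{(i+1)p_a}4^{-(i-1)p_a}\Big\}\le e^{-\xi-4p_a}10^{p_a}\le e^{-\xi-p_a}.
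$$

By (5) and $K\le q_a$, we have $1+h^2(\bar c,c)/\varepsilon_a^2\le2\beta_m(1+m\rho^2/q_a)$. Since $\log(1+y)\le\delta y+\log(1/\delta)$ for $0<\delta\le1$,

$$
Kx_c\le K\xi+\delta m\rho^2+\{5+\log(1/\delta)\}q_a .
$$

Take $\delta=1/(16\kappa_0)$ and $\kappa=\kappa_0\{5+\log(1/\delta)\}$, and put $Y=\kappa_0\{mh^2(C^\circ,\bar c)+K\xi\}$. By Lemma 2 and a union bound, with probability at least $1-2e^{-\xi}$,

$$
Z(\bar c,c)\le-\tfrac1{16}m\rho_m^2(\bar c,c)+\kappa q(c)+Y\quad\text{for all } c\in S .
$$

On this event $\operatorname{crit}(\bar c)\le Y+\kappa q(\bar c)$. Taking $c'=\bar c$ in (6) gives

$$
\operatorname{crit}(\hat c)\ge\tfrac1{16}m\rho_m^2(\bar c,\hat c)-Y-\kappa q(\bar c).
$$

Therefore $m\rho_m^2(\bar c,\hat c)\le32\{Y+\kappa q(\bar c)\}$, and integration over $\xi$ proves (8). Inequality (7) follows from (8), (5) and $h(C^\circ,S_a)\le h(C^\circ,\mathcal M_a)+\varepsilon_a$. □

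## 3. A necessary and sufficient condition for existence

The criterion (6) uses only the law of a single $N_i$. Other procedures could use the joint behaviour of all the ranks, or the observed values themselves. We now show that this cannot restore the rate $1/n$ when (2) fails.

### 3.1. Polynomial approximation

Let $\Pi_y$ be the orthogonal projection in $L^2([0,1]^d)$ onto the polynomials whose degree $k_j$ in each variable satisfies $k_j(k_j+1)\le y$.

**Lemma 3.** *Let $c,c'$ satisfy Condition 1. Let $m\ge4$, $1\le M\le m/4$ and $y=Mm$.*

*(a) We have $\|\Pi_y(s-s')\|^2\lesssim e^{2dM}\{\rho_m^2(c,c')+K/m\}$.*

*(b) Let $w$ be locally Lipschitz on $(0,1)^d$ with $|w|\le s$, and let $E_j=\{u:\ 1/(4y)\le u_j\le1-1/(4y)\}$. Then*

$$
\|w-\Pi_yw\|^2\lesssim\frac1y\Big\{1+\sum_j\int_{E_j}u_j(1-u_j)(\partial_jw)^2\,\mathrm du\Big\}.
$$

*Proof.* See Appendix A.3. □

Apply (b) to $s$ and to $s'$, and bound the integrals either by (3) or by $\Lambda$. Together with (a), this gives

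$$
h^2(c,c')\lesssim e^{2dM}\Big\{\rho_m^2(c,c')+\frac Km\Big\}+\frac{\min\{K\log m,\ 1+\Lambda(c)+\Lambda(c')\}}{Mm}. \tag{9}
$$

Taking $M=1$ shows that $\beta_m\lesssim\log m$ for $m\ge4$. It also shows that $\beta_m$ is bounded if $\Lambda$ is bounded on $\mathcal M$.

### 3.2. The projection of a rank test

The next lemma concerns the projection of Hájek (1968). It uses invariance twice. The first use is the familiar orthogonality of invariant statistics to nuisance scores (see Hallin & Werker, 2003). The second expresses the derivative of the projection through the second-order term of the Hoeffding decomposition.

**Lemma 4.** *Let $U_1,\dots,U_n$, $n\ge2$, be independent with a copula density $c$ satisfying Condition 1. Let $\Phi(U_1,\dots,U_n)\in[0,1]$ be symmetric in its arguments and depend only on the ranks. Then $\varphi(u)=\mathbb E\Phi(u,U_2,\dots,U_n)-\mathbb E\Phi$ is Lipschitz, $|\varphi|\le1$, and for each $j$,*

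$$
\int\varphi^2c\,\mathrm du\le\frac1n,\qquad\int u_j(1-u_j)(\partial_j\varphi)^2c\,\mathrm du\lesssim K .
$$

*Proof.* Moving $u$ to $v$ changes the ranks only if some $U_{ij}$ lies between $u_j$ and $v_j$. Hence $|\varphi(u)-\varphi(v)|\le n\sum_j|u_j-v_j|$. Put

$$
\varphi_2(u,v)=\mathbb E\Phi(u,v,U_3,\dots,U_n)-\varphi(u)-\varphi(v)-\mathbb E\Phi .
$$

Orthogonality in the Hoeffding decomposition gives

$$
n\,\mathbb E\varphi^2(U_1)+\binom n2\mathbb E\varphi_2^2(U_1,U_2)\le\operatorname{Var}\Phi\le1, \tag{10}
$$

which proves the first bound.

Fix $j$ and $x\in(0,1)$, and let $\Delta(v)=\min(v,x)-vx$. For $|\epsilon|<1$, let $G_\epsilon$ replace $u_j$ by $u_j+\epsilon\Delta(u_j)$ and leave the other coordinates unchanged. Then $G_\epsilon^{-1}U_1$ has density $c_\epsilon=c_{G_\epsilon}$. By Lemma 1,

$$
\|\sqrt{c_\epsilon}-\sqrt c\|^2\lesssim K\epsilon^2x(1-x).
$$

As $\epsilon\to0$, the quotient $(\sqrt{c_\epsilon}-\sqrt c)/\epsilon$ converges almost everywhere to $\dot\ell\sqrt c/2$, where

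$$
\dot\ell(u)=\Delta'(u_j)+\Delta(u_j)\zeta_j(u).
$$

Fatou's lemma gives $\mathbb E\dot\ell^2(U_1)\lesssim Kx(1-x)$.

The corresponding quotient for the $k$-fold product density is bounded in $L^2$ and converges almost everywhere, so it converges weakly. The square root of the product density converges strongly. Hence, for every bounded $\Psi$,

$$
\frac{\mathrm d}{\mathrm d\epsilon}\,\mathbb E\Psi(G_\epsilon^{-1}U_1,\dots,G_\epsilon^{-1}U_k)\Big|_{\epsilon=0}=\mathbb E\Big[\Psi(U_1,\dots,U_k)\sum_{i\le k}\dot\ell(U_i)\Big]. \tag{11}
$$

Taking $\Psi=1$, and then the invariant function $\Psi=\Phi$, gives

$$
\mathbb E\dot\ell(U_1)=0,\qquad\mathbb E[\varphi(U_1)\dot\ell(U_1)]=0. \tag{12}
$$

Now let $u$ be any point with $u_j=x$. By invariance,

$$
\Phi(G_\epsilon u,U_2,\dots,U_n)=\Phi(u,G_\epsilon^{-1}U_2,\dots,G_\epsilon^{-1}U_n).
$$

Take expectations and differentiate, using (11) and then (12):

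$$
x(1-x)\,\partial_j\varphi(u)=(n-1)\,\mathbb E[\Phi(u,U_2,\dots,U_n)\dot\ell(U_2)]=(n-1)\,\mathbb E[\varphi_2(u,U_2)\dot\ell(U_2)].
$$

By the Cauchy–Schwarz inequality,

$$
u_j(1-u_j)(\partial_j\varphi(u))^2\lesssim K(n-1)^2\,\mathbb E\varphi_2^2(u,U_2).
$$

This holds for every $u$, since $x$ was arbitrary. Integrate against $c$ and use (10). □

### 3.3. An information inequality for all tests

With arbitrary margins, it is enough to study rank tests.

**Lemma 5.** *Let $c,c'$ be copula densities, let $\Phi:\mathbb R^{nd}\to[0,1]$ be measurable, and let $\epsilon>0$. There are continuous margins $F_\perp$ and a rank test $\Phi^*$ such that $|\mathbb E\Phi-\mathbb E\Phi^*|\le\epsilon$ under both $(c,F_\perp)$ and $(c',F_\perp)$.*

*Proof.* See Appendix A.4. □

In the next theorem and its application, $m$ is a free integer and no longer the block size.

**Theorem 2.** *Let $c,c'$ satisfy Condition 1 and let $m\ge n\ge4$. For every test $\Phi$ based on $n$ observations,*

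$$
\inf_{F_\perp}\big|\mathbb E_{c',F_\perp}\Phi-\mathbb E_{c,F_\perp}\Phi\big|^2\lesssim n\rho_m^2(c,c')+K\{1+nh^2(c,c')\}\,\frac nm\log\frac{em}n .
$$

*Proof.* By Lemma 5 we may assume that $\Phi$ is a rank test. Averaging over the order of the observations makes it symmetric.

The copula densities $c_t=(1-t)c+tc'$ satisfy Condition 1, because $(x,y)\mapsto x^4/y^3$ is convex for $y>0$. Let $\varphi_t$ be the projection of $\Phi$ under $c_t$, and put $f=s'-s$. Differentiating the polynomial $t\mapsto\mathbb E_{c_t}\Phi$ gives

$$
\mathbb E_{c'}\Phi-\mathbb E_c\Phi=n\int_0^1\langle\varphi_ts+\varphi_ts',\,f\rangle\,\mathrm dt. \tag{13}
$$

We treat $w=\varphi_ts$; the other term is handled in the same way. Put $\tau=\min(t,1-t)$. Since $c\le c_t/\tau$, Lemma 4 gives

$$
\|w\|^2\le\frac1{n\tau},\qquad\int u_j(1-u_j)(\partial_j\varphi_t)^2c\,\mathrm du\lesssim\frac K\tau .
$$

We apply Lemma 3 with $y=m$. Since $\partial_jw=s\,\partial_j\varphi_t+\varphi_t\zeta_js/2$, it remains to bound

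$$
\int_{E_j}u_j(1-u_j)\varphi_t^2\zeta_j^2c\,\mathrm du .
$$

Where $u_j$ is within $1/n$ of an endpoint, use $|\varphi_t|\le1$ and (3). This part is $\lesssim K\log(em/n)$. By the Cauchy–Schwarz inequality and Condition 1, the remaining part is at most

$$
\Big(\int\varphi_t^4c\,\mathrm du\Big)^{1/2}\Big(\int_{1/n}^{1-1/n}\frac{K^2\,\mathrm dx}{x^2(1-x)^2}\Big)^{1/2}\lesssim(n\tau)^{-1/2}K\sqrt n\le\frac K\tau .
$$

Lemma 3(b) now yields $\|w-\Pi_mw\|^2\lesssim K\log(em/n)/(m\tau)$. Next,

$$
|\langle w,f\rangle|\le\|w\|\,\|\Pi_mf\|+\|w-\Pi_mw\|\,\|f\|,
$$

and Lemma 3(a) gives

$$
n^2\langle w,f\rangle^2\lesssim\frac1\tau\Big\{n\rho_m^2(c,c')+\frac{Kn}m+Knh^2(c,c')\,\frac nm\log\frac{em}n\Big\}.
$$

Insert this in (13), noting that $\tau^{-1/2}$ is integrable over $0<t<1$. □

### 3.4. The characterization

**Theorem 3.** *For a finite list satisfying Conditions 1 and 2, the following are equivalent.*

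1. *Some sequence of estimators has the AIC property (1).*
2. $\sup_nnR_n(\mathcal M)<\infty$.
3. $\sup_m\beta_m<\infty$.

*When they hold, the criterion (6) has the AIC property. Moreover, with $A_0=\sup_nnR_n(\mathcal M)$,*

$$
\sup_m\beta_m\le\kappa_1(1+A_0)^2\log(e+A_0),
$$

*where $\kappa_1$ depends only on $d$ and $K$.*

*Proof.* Statement 3 implies statement 1 by Theorem 1. For $n\le d$ any estimator will do, since $h^2\le2$. Statement 1 implies statement 2 on taking $C^\circ$ in $\mathcal M$.

Assume statement 2. Take distinct $c,c'\in\mathcal M$ and write $h=h(c,c')$. Let

$$
n=\lceil16(1+A_0)/h^2\rceil,\qquad b=18(1+A_0),
$$

so that $n\ge8$ and $nh^2\le b$. Some estimator has maximal risk at most $(1+A_0)/n$. Consider the test that chooses whichever of $c,c'$ is closer to this estimator. By Markov's inequality, both of its error probabilities are at most $1/4$, for all margins. Theorem 2 therefore gives

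$$
1\lesssim n\rho_m^2(c,c')+Kb\,\frac nm\log\frac{em}n\qquad\text{for all } m\ge n .
$$

Take $m_0=n\lceil\kappa_2b\log b\rceil$. If $\kappa_2=\kappa_2(d,K)$ is large enough, the last term at $m=m_0$ can be absorbed in the left side. Thus $1\lesssim n\rho_{m_0}^2(c,c')$.

For $m\ge m_0$, monotonicity of $\rho_m$ gives $h^2\le b/n\lesssim b\,\rho_m^2(c,c')$. For $m<m_0$,

$$
h^2\le m_0h^2/m\le b\lceil\kappa_2b\log b\rceil/m .
$$

These two bounds give (5) with the stated constant. □

## 4. Analytic families

Call $\{c_\theta:\theta\in\Theta\}$ *analytic* if $\Theta\subset\mathbb R^k$ is compact and, near each point of $\Theta$, the map $\theta\mapsto\sqrt{c_\theta}$ extends to a holomorphic map into complex $L^2([0,1]^d)$. We do not require identifiability or a non-singular information matrix.

We use two classical facts (Gunning & Rossi, 1965, Chapter II, Sections B and D). The ring of holomorphic germs at a point $z_0\in\mathbb C^k$ is Noetherian. Further, division in its ideals can be done with bounds, which has the following consequence. Let $f_1,\dots,f_r$ be holomorphic on an open set $\Omega\ni z_0$. There are compact neighbourhoods $\mathcal N'\subset\mathcal N\subset\Omega$ of $z_0$ and a constant $A$ such that

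$$
|f(z)|\le A\,\sup_{\mathcal N}|f|\ \sum_{i=1}^r|f_i(z)|,\qquad z\in\mathcal N', \tag{14}
$$

for every $f$ holomorphic on $\Omega$ whose germ at $z_0$ lies in the ideal generated by the $f_i$. Related uses of these facts appear in Françoise & Yomdin (1997) and Watanabe (2009).

**Theorem 4.** *A finite list of analytic families satisfying Condition 1 also satisfies Condition 2, and the criterion (6) has the AIC property. There is an $n_0$, depending on the list, such that for $n\ge n_0$, every copula $C^\circ$ and all continuous margins,*

$$
\mathbb E\,h^2(C^\circ,\hat c)\lesssim\min_a\{h^2(C^\circ,\mathcal M_a)+Kp_a/n\}.
$$

*Proof.* Take two families from the list, possibly the same one. For $z=(\theta,\theta')$ put $D(z)=\sqrt{c_\theta}-\sqrt{c'_{\theta'}}$. Fix a parameter pair $z_0$ and extend $D$ holomorphically to a neighbourhood $\Omega$.

For each real unit vector $v\in L^2$ let $f_v(z)=\int D(z)v\,\mathrm du$. The ideal generated by all the germs $f_v$ is generated by finitely many of them, say $f_{v_1},\dots,f_{v_r}$. Take $\mathcal N'$, $\mathcal N$ and $A$ as in (14). The set $D(\mathcal N)$ is compact and $\Pi_m$ converges strongly to the identity. Hence

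$$
\epsilon_m=\sup_{z\in\mathcal N}\|D(z)-\Pi_mD(z)\|\to0 .
$$

If $\Pi_mv=0$, then $\sup_{\mathcal N}|f_v|\le\epsilon_m$. Apply (14), use $|f_{v_i}(z)|\le\|D(z)\|$, and take the supremum over such $v$. For parameter pairs $z\in\mathcal N'$ this gives

$$
\|D(z)-\Pi_mD(z)\|\le Ar\epsilon_m\|D(z)\| .
$$

Finitely many such neighbourhoods cover all parameter pairs of all pairs of families. So there is an $m_0\ge4$ such that

$$
\|s-s'\|^2\le2\,\|\Pi_m(s-s')\|^2\qquad\text{for all } c,c'\in\mathcal M \text{ and } m\ge m_0 .
$$

Thus $c\mapsto\Pi_{m_0}\sqrt c$ is a bi-Lipschitz embedding of $\mathcal M$ in a finite-dimensional space, which gives Condition 2. Lemma 3(a) with $M=1$ gives $\beta_m\lesssim1$ for $m\ge m_0$. Theorems 1 and 3 complete the proof. □

**Example 1.** The following families are analytic and satisfy Condition 1 on compact subsets of the stated parameter ranges. For analyticity it suffices that $\sqrt{c_\theta(u)}$ is holomorphic in $\theta$ on a neighbourhood not depending on $u$, with $\int|c_\theta|\,\mathrm du$ bounded there.

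*Gaussian, with positive definite correlation matrix $R$.* Let $x_j$ be the normal quantile of $u_j$ and $\phi$ the normal density. Then $\zeta_j=-\{(R^{-1}-I)x\}_j/\phi(x_j)$. The numerator is normal and independent of $x_j$, and $u_j(1-u_j)/\phi(x_j)$ is bounded. So Condition 1 holds, while $\Lambda=\infty$ unless $R=I$. Analyticity holds because the real part of $R^{-1}$ stays positive definite under small complex perturbations.

*Student, with fixed degrees of freedom and positive definite $R$.* With $x_j$ the Student quantile, $\partial\log c/\partial x_j=O((1+|x_j|)^{-1})$ and $u_j(1-u_j)\,\mathrm dx_j/\mathrm du_j=O(1+|x_j|)$. Analyticity follows as in the Gaussian case.

*Clayton, with $\theta>0$.* Here $|u_j\zeta_j|\le1+d\theta$. With $v=\min_ju_j$,

$$
c_\theta(u)=\prod_{k<d}(1+k\theta)\ \prod_ju_j^{-\theta-1}\ v^{1+d\theta}\,b_\theta^{-d-1/\theta},\qquad b_\theta=\sum_j(v/u_j)^\theta-(d-1)v^\theta .
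$$

For real $\theta$ we have $b_\theta\in[1,d]$, and a small complex change in $\theta$ changes $b_\theta$ by a uniformly small amount. So $|c_\theta|$ is locally bounded by a multiple of $c_{\operatorname{Re}\theta}$. For $d=2$, the conditional law of $u_1\zeta_1$ given $u_1$ is non-degenerate and free of $u_1$, so $\Lambda=\infty$.

*Bivariate Gumbel, with $\theta>1$.* Put $x=-\log u_1$, $y=-\log u_2$ and $V_\theta=(x^\theta+y^\theta)^{1/\theta}$. Then

$$
c_\theta=e^{x+y-V_\theta}(xy)^{\theta-1}V_\theta^{1-2\theta}(V_\theta+\theta-1).
$$

The bound $|\partial\log c_\theta/\partial x|\le1+3\theta/x$ gives Condition 1. For complex $\theta$ near $\theta_0$, the ratio $V_\theta/V_{\theta_0}$ is uniformly close to one. So $|c_\theta|e^{-x-y}$ is bounded by a multiple of the integrable function $e^{-V_{\theta_0}/2}(1+1/V_{\theta_0})$.

*Bivariate Frank ($\theta\in\mathbb R$) and Plackett ($\theta>0$).* These densities are positive and jointly analytic in $(\theta,u)$ up to and including the edge of the square.

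## 5. Two smooth families for which no criterion exists

Analyticity cannot be weakened to infinite differentiability.

**Theorem 5.** *(a) For every finite list satisfying Conditions 1 and 2,*

$$
R_n(\mathcal M)=O\Big(\frac{\log n}{n\log\log n}\Big),
$$

*and the criterion (6) attains this bound.*

*(b) For every $d\ge2$ there are two families $\mathcal M_\pm=\{c^\pm_\theta:|\theta|\le1\}$, satisfying Conditions 1 and 2, with the following properties.*

1. *The densities lie between $1/2$ and $3/2$. Each is infinitely differentiable on the closed cube, so its matrix $\Upsilon$ is finite.*
2. *The maps $(\theta,u)\mapsto c_\theta^\pm(u)$ are infinitely differentiable on $[-1,1]\times(0,1)^d$. Each derivative in $\theta$ alone is bounded, and the Fisher information is bounded away from zero.*
3. *$R_n(\mathcal M_+)$ and $R_n(\mathcal M_-)$ are $O(1/n)$.*
4. *$R_n(\mathcal M_+\cup\mathcal M_-)$ is of exact order $\log n/(n\log\log n)$.*

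*Proof of (a).* Let the true density be $c\in\mathcal M_a$, and take $\bar c\in S_a$ within $\varepsilon_a$ of it. Since $\beta_m\lesssim\log m$, we have $q_a=O(\log\log m)$. By (8), both $h^2(c,\bar c)$ and $\mathbb E\rho_m^2(\bar c,\hat c)$ are $O(m^{-1}\log\log m)$, uniformly in $c$. For large $m$, apply (9) with $M=(\log\log m)/(4d)$:

$$
m\,\mathbb Eh^2(\bar c,\hat c)=O\Big(\sqrt{\log m}\,\log\log m+\frac{\log m}{\log\log m}\Big).
$$

The triangle inequality finishes the proof. □

Part (b) is proved in Appendix A.5. The two families differ in the sign of a small wave, spread over about $\log n$ dyadic intervals near one edge. On each interval, shifting the first margin by half a wavelength reverses the sign. Random shifts of order $\log\log n$ half-wavelengths hide the sign on all the intervals at once.

## 6. Conclusion

### 6.1. Concluding remarks

Under Conditions 1 and 2, the existence of an AIC-type oracle inequality is decided by (2). The matrix $\Upsilon$ gives only a sufficient condition, namely that $\Lambda$ be bounded over the whole list. Finiteness of $\Upsilon$ for each candidate is neither necessary (Theorem 4) nor sufficient (Theorem 5). The loss of resolution at the edge suggested by Grønneberg & Hjort (2014) can affect every procedure, but whether it matters depends on how the candidates differ from one another.

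Kullback–Leibler divergence dominates $h^2$, so our lower bounds also hold for that loss. Our upper bounds concern Hellinger loss and hold up to constants. They do not provide a bias correction of precision $o(1/n)$, so they do not conflict with the divergence found by Grønneberg and Hjort.

### 6.2. Recommendations for practitioners

For the families of Example 1 on compact parameter sets, an infinite $\Upsilon$ does not call for down-weighting the edge of the cube in order to obtain (1). The example does not cover the independence limits of the Clayton and Gumbel families.

The criterion (6) was built to settle existence. It splits the sample, searches over nets and has conservative constants. We have not studied its numerical performance, and we make no claim about whether the usual pseudo likelihood AIC satisfies (1).

## Appendix A. Technical proofs

### A.1. Proof of Lemma 1

The maps $f\mapsto\sqrt{G_j'}\,(f\circ G_j)$, each acting on one coordinate, are unitary on $L^2$. By the triangle inequality it is enough to treat one coordinate. Write $G=G_j$, $v=\sqrt{G'}-1$ and $\epsilon=\|v\|$. Then

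$$
h(c,c_G)\le\epsilon+\|s-s\circ G\| .
$$

Use (4) with $r=2$, together with $\min(1,|\log y|)\le2\min(1,|y-1|)$. This gives

$$
\|s-s\circ G\|^2\lesssim K\int_0^1\min\Big\{1,\Big|\frac{G(x)}x-1\Big|\Big\}^2\mathrm dx+K\int_0^1\min\Big\{1,\Big|\frac{1-G(x)}{1-x}-1\Big|\Big\}^2\mathrm dx .
$$

Since $G'-1=2v+v^2$,

$$
\Big|\frac{G(x)}x-1\Big|\le\frac2x\Big|\int_0^xv\Big|+\frac{\epsilon^2}x .
$$

By Hardy's inequality, the first term on the right has $L^2$ norm at most $4\epsilon$. Also $\int_0^1\min(1,\epsilon^2/x)^2\,\mathrm dx\le2\epsilon^2$. So the first integral is $\lesssim\epsilon^2$, and the second is symmetric. □

### A.2. Proof of Lemma 2

The $N_i$ depend only on ranks, so we may take the margins to be uniform. The $j$th coordinates of block $j$ cut $[0,1]$ into $m+1$ intervals. Their lengths are Dirichlet $(1,\dots,1)$, independently over $j$, whatever $C^\circ$ is. We represent the lengths as $|\omega_{j0}|^2,\dots,|\omega_{jm}|^2$, where $\omega=(\omega_1,\dots,\omega_d)$ is uniform on the product of $d$ unit spheres of $\mathbb C^{m+1}$.

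This manifold has Ricci curvature $2m$. The Bakry–Émery criterion and the infimum-convolution inequality of Bobkov, Gentil & Ledoux (2001) give, for every continuous $f$,

$$
\mathbb E\exp\Big[\inf_{\omega'}\{f(\omega')+m\operatorname{dist}(\omega,\omega')^2\}\Big]\le\exp\mathbb Ef(\omega), \tag{15}
$$

where $\operatorname{dist}$ is the geodesic distance.

The products of the intervals form a grid of cells indexed by $\{0,\dots,m\}^d$. Let $P_\omega$ and $P_\omega^\circ$ be the cell probabilities under $\bar c$ and $C^\circ$. Given $\omega$, the $N_i$ are independent with law $P^\circ_\omega$. Moreover $\mathbb EP_\omega=B_{\bar c}$ and $h(P_\omega^\circ,P_\omega)\le h(C^\circ,\bar c)$.

Let $G_j$ map each interval of $\omega_j$ linearly onto the corresponding interval of $\omega'_j$. Then $\bar c_G$ gives the cells of $\omega$ the probabilities $P_{\omega'}$. By Lemma 1,

$$
h^2(P_\omega,P_{\omega'})\le\kappa_3K\sum_{j,r}(|\omega_{jr}|-|\omega'_{jr}|)^2\le\kappa_3K\operatorname{dist}(\omega,\omega')^2, \tag{16}
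$$

with $\kappa_3=\kappa_3(d)$. By continuity, this also holds when some intervals have length zero.

Put $\eta=1/32$. For probability vectors $P,Q$ we have $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. Hence, for $|f|\le2$,

$$
Pf\le Q(f+\eta f^2)+34\,h^2(P,Q). \tag{17}
$$

Define $g_0=g$ and $g_{k+1}=g_k+\eta g_k^2$. Then $|g_1|\le1.1|g|$, $|g_2|\le1.1|g|$ and $g_3\le g+g^2/8$. We now make three comparisons.

First, $e^{\eta g}\le1+\eta g_1$. Markov's inequality, applied conditionally on $\omega$, shows that with probability at least $1-e^{-x}$,

$$
\sum_ig(N_i)\le mP^\circ_\omega g_1+x/\eta .
$$

Second, (17) gives $P^\circ_\omega g_1\le P_\omega g_2+34h^2(C^\circ,\bar c)$.

Third, let $\lambda=m/(34\kappa_3K)$. By (16) and (17),

$$
\lambda P_\omega g_2\le\lambda P_{\omega'}g_3+m\operatorname{dist}(\omega,\omega')^2\quad\text{for all }\omega'.
$$

Thus (15) gives $\mathbb E\exp(\lambda P_\omega g_2)\le\exp(\lambda B_{\bar c}g_3)$. Consequently $P_\omega g_2\le B_{\bar c}g_3+x/\lambda$ with probability at least $1-e^{-x}$.

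Combining the three comparisons proves the lemma. □

### A.3. Proof of Lemma 3

*Part (a).* Let $U$ be uniform on the cube. Given $U$, let $N$ have independent binomial $(m,U_j)$ coordinates. Then $N$ is uniform on the grid. Given $N=r$, the $U_j$ are independent beta $(r_j+1,m-r_j+1)$ variables. Put $Tf(r)=\mathbb E[f(U)\mid N=r]$. Then $B_c=(m+1)^{-d}Tc$, so

$$
\rho_m(c,c')=\|\sqrt{Tc}-\sqrt{Tc'}\|,
$$

where the norm is taken under the uniform law on the grid.

In one dimension, $T^*T$ is self-adjoint. It maps $u^k$ to a polynomial of degree at most $k$, in which the coefficient of $u^k$ is

$$
\lambda_k=\prod_{i=1}^k\frac{m+1-i}{m+1+i}.
$$

Its eigenfunctions are therefore the Legendre polynomials, with eigenvalues $\lambda_k$; see also Diaconis, Khare & Saloff-Coste (2008). If $k(k+1)\le Mm$, then $k\le m/2$. Since $(1-x)/(1+x)\ge e^{-3x}$ on $[0,1/2]$, we get $\lambda_k\ge e^{-2M}$. Taking tensor products,

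$$
\|\Pi_yf\|^2\le e^{2dM}\|Tf\|^2 .
$$

Applying this to $f=s-s'$, we see that it suffices to prove

$$
\|\sqrt{Tc}-Ts\|^2\lesssim K/m. \tag{18}
$$

Let $\gamma=c^{1/4}$. Conditionally on $N$, let $\mu$ be the mean of $\gamma(U)$ and $\mu_k$ its $k$th central moment. We have $\mu_2\le\sqrt{\mu_4}$ and $4\mu\mu_3\le2\mu^2\sqrt{\mu_4}+2\mu_4$. Hence

$$
Tc=\mu^4+6\mu^2\mu_2+4\mu\mu_3+\mu_4\le(\mu^2+4\sqrt{\mu_4})^2 .
$$

Since $\mu^2\le Ts\le\sqrt{Tc}$, it follows that $(\sqrt{Tc}-Ts)^2\le16\mu_4$. Let $U'$ be a conditionally independent copy of $U$ given $N$. By Jensen's inequality,

$$
\|\sqrt{Tc}-Ts\|^2\le16\,\mathbb E|\gamma(U)-\gamma(U')|^4 .
$$

The pairs $(U_j,U_j')$ are independent over $j$ and have uniform margins. Change one coordinate at a time and use (4) with $r=4$. The last expectation is then

$$
\lesssim\mathbb E\min\{1,\ K^2|\operatorname{logit}U_1-\operatorname{logit}U_1'|^4\}.
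$$

Given $N_1=r$, the variable $\operatorname{logit}U_1$ is the difference of the logarithms of independent gamma variables with shapes $r+1$ and $m-r+1$. The logarithm of a gamma variable with shape $k\ge1$ has second cumulant $O(k^{-1})$ and fourth cumulant $O(k^{-3})$. Hence

$$
\mathbb E\big[|\operatorname{logit}U_1-\operatorname{logit}U_1'|^4\mid N_1=r\big]\lesssim\{1+\min(r,m-r)\}^{-2}.
$$

Averaging over $r$ gives a bound $\lesssim m^{-1}\sum_{k\ge1}\min(1,K^2/k^2)\lesssim K/m$. This proves (18).

*Part (b).* Let $\Pi_{y,j}$ impose the degree restriction in coordinate $j$ only. Then

$$
\|w-\Pi_yw\|^2\le\sum_j\|w-\Pi_{y,j}w\|^2 .
$$

The derivatives of the orthonormal Legendre polynomials are orthogonal for the weight $x(1-x)$, with squared norms $k(k+1)$. Integration by parts and Bessel's inequality show that, for $f\in L^2$ Lipschitz in $u_j$ on each line,

$$
\|f-\Pi_{y,j}f\|^2\le\frac1y\int u_j(1-u_j)(\partial_jf)^2\,\mathrm du. \tag{19}
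$$

Let $\vartheta(u_j)$ vanish within $1/(4y)$ of the endpoints, equal one at distance at least $1/(2y)$ from them, and be linear in between. Since $|w|\le s$ and $c$ has uniform margins,

$$
\|(1-\vartheta)w\|^2\le1/y,\qquad\int u_j(1-u_j)(\vartheta')^2w^2\,\mathrm du\le4 .
$$

Applying (19) to $f=\vartheta w$ completes the proof. □

### A.4. Proof of Lemma 5

We use Ramsey's theorem in the manner of Moran, Snir & Manber (1985). Given a set $I$ of $nd$ positive integers, split it into consecutive groups $I_1<\dots<I_d$ of size $n$. For a rank array $r=(r_{ij})$, let $\bar\Phi(r,I)$ be the mean of $\Phi$ when $X_{ij}$ is the $r_{ij}$th smallest element of $I_j$ plus an independent uniform $(0,1)$ variable.

Colour $I$ by the vector $(\bar\Phi(r,I))_r$, rounded down to multiples of $\epsilon/2$. There are finitely many colours. By Ramsey's theorem there is an infinite set $H$ all of whose $nd$-element subsets have the same colour. This colour defines a rank test $\Phi^*(r)$.

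Choose subsets $H_1<\dots<H_d$ of $H$, each of size $k$. Let the $j$th margin be uniform on $\bigcup_{i\in H_j}(i,i+1)$. Let $c_k$ be obtained by averaging $c$ over the cubes of the regular grid of mesh $1/k$.

Under $c_k$ and these margins, the fractional parts of the $X_{ij}$ are independent uniforms, independent of the integer parts. With probability at least $1-dn^2/k$, the integer parts are distinct in each coordinate. On that event they determine the ranks, and the conditional mean of $\Phi$ is within $\epsilon/2$ of $\Phi^*$. Therefore, under $c$,

$$
|\mathbb E\Phi-\mathbb E\Phi^*|\le\epsilon/2+dn^2/k+n\int|c-c_k|\,\mathrm du .
$$

The same holds for $c'$. The last two terms tend to zero as $k\to\infty$. □

### A.5. Proof of Theorem 5(b)

*The construction.* Fix an even, infinitely differentiable $\chi:\mathbb R\to[0,1]$, supported in $(-1,1)$ and equal to one on $[-1/2,1/2]$. Fix a non-zero, infinitely differentiable $\alpha$, supported in $(1/2,1)$, with $\int\alpha=0$ and $|\alpha|\le1/4$. In this subsection, constants may depend on $\chi$ and $\alpha$.

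For large $n$ put $L=\lfloor\frac1{10}\log_2n\rfloor$ and $\ell=\lceil\log_2L\rceil+2$. For $L<k\le2L$ define

$$
t_k=\frac{2^{-k}}{12},\qquad w_k=\frac17\sqrt{\frac{t_k}{n\ell}},\qquad\epsilon_k=\frac{w_k}{t_k}\le n^{-2/5},
$$

$$
W_{n,k}(x)=\epsilon_k\,\chi\Big(\frac{x-9t_k}{t_k}\Big)\sin\frac{\pi(x-9t_k)}{w_k},\qquad W_n=\sum_{L<k\le2L}W_{n,k}.
$$

The supports lie in the disjoint intervals $[8t_k,10t_k]$. Each $W_{n,k}$ is odd about $9t_k$, so it integrates to zero. Since $\epsilon_k^2t_k=1/(49n\ell)$,

$$
|W_n|\le n^{-2/5},\qquad|xW_n'(x)|\lesssim1,\qquad\|W_n\|^2\asymp\frac L{n\ell}\asymp\frac{\log n}{n\log\log n}. \tag{20}
$$

Take a large $i_0$. Put $f_0=0$ and

$$
f_\theta=\sum_{i\ge i_0}\chi(2/\theta-2i)\,W_{2^i}\quad(\theta\ne0),\qquad c_\theta^\pm(u)=1+\{\theta\alpha(u_1)\pm f_\theta(u_1)\}(2u_2-1).
$$

For each $\theta$ at most one term of the sum is non-zero, and $f_{1/i}=W_{2^i}$.

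*Properties 1–3.* The $c^\pm_\theta$ are copula densities. Property 1 and Condition 1 follow from the construction and (20).

The $r$th derivative of $\theta\mapsto\chi(2/\theta-2i)$ is $O(i^{2r})$, while $|W_{2^i}|\le2^{-2i/5}$. So each $\theta$-derivative of $c_\theta^\pm$ is bounded. The support of $f_\theta$ shrinks to the point $0$ as $\theta\to0$, which gives joint smoothness on $[-1,1]\times(0,1)^d$.

The functions $\alpha$ and $f_\theta$ have disjoint supports. Hence the Fisher information is bounded below, and $h(c^\pm_\theta,c^\pm_{\theta'})\asymp|\theta-\theta'|$ within each family. This gives property 2 and Condition 2.

Within either family, the Lipschitz function $\alpha(u_1)(2u_2-1)$ has mean $\theta\|\alpha\|^2/3$. Its average over the normalized ranks estimates this mean with mean squared error $O(1/n)$, uniformly in $\theta$, by the Dvoretzky–Kiefer–Wolfowitz inequality. Property 3 follows.

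*Random margins.* The upper bound in property 4 is part (a). Since $R_n$ is non-increasing, it suffices to prove the lower bound for $n=2^i$. Take $\theta=1/i$, so that

$$
h^2(c_\theta^+,c_\theta^-)\asymp\|W_n\|^2 .
$$

Let $b_k$ vanish outside $[6t_k,12t_k]$, equal one on $[7t_k,11t_k]$, and be linear in between. The intervals $[6t_k,12t_k]$ lie in $(0,1/2)$ and have disjoint interiors. For $z=(z_k)\in\{0,\dots,\ell\}^L$ put

$$
G_z(x)=x+\sum_kz_kw_kb_k(x).
$$

Since $|G_z'-1|\le\ell n^{-2/5}\to0$, this is a continuous distribution function on $[0,1]$ for large $n$.

We compare two mixtures, indexed by $\sigma=\pm1$. Under mixture $\sigma$, the $z_k$ are independent binomial $(\ell,1/2)$ variables conditioned on $(-1)^{z_k}=\sigma$. Given $z$, we draw $n$ observations with copula $c^\sigma_\theta$, first margin $G_z$ and the other margins uniform. The two priors for $z_k$ have the same moments of order below $\ell$, a device used for instance by Lepski, Nemirovski & Spokoiny (1999).

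Given $z$, one observation has density

$$
G_z'(x_1)\big[1+\{\theta\alpha(x_1)+\sigma W_n(G_z(x_1))\}(2x_2-1)\big]. \tag{21}
$$

As $\ell w_k\le t_k$, we have $W_{n,k}(G_z(x))=W_{n,k}(x+z_kw_k)$ for all $x$. The shift multiplies the sine by $(-1)^{z_k}=\sigma$, and changes the factor $\chi$ by $O(\ell\epsilon_k)$. Thus

$$
|\sigma W_{n,k}\circ G_z-W_{n,k}|\lesssim\ell\epsilon_k^2,
$$

and the difference vanishes outside $[7t_k,11t_k]$.

Consider the probability density $g_z(x)=G_z'(x_1)c_\theta^+(x)$, which does not involve $\sigma$. The squared Hellinger distance between $n$-samples from (21) and from $g_z$ is

$$
\lesssim n\sum_kt_k\ell^2\epsilon_k^4\lesssim\ell Ln^{-4/5}\to0,
$$

uniformly in $z$. We may therefore replace (21) by $g_z$ in both mixtures, at a cost $o(1)$ in total variation.

*The parities are hidden.* Fix $k$ and all coordinates of $z$ other than $z_k$. The likelihood ratio of one observation from $g_z$, relative to $z_k=0$, is $1+z_kw_kb_k'(x_1)$. Under $z_k=0$, the variable $w_kb_k'(x_1)$ has mean zero and variance

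$$
v=2w_k^2/t_k=2/(49n\ell).
$$

Put $\nu_j=(-1)^j\binom\ell j2^{-\ell}$. By the Cauchy–Schwarz inequality, the squared total variation distance between the even and odd mixtures over $z_k$ is at most

$$
\sum_{j,j'=0}^\ell\nu_j\nu_{j'}(1+jj'v)^n=\sum_{r=0}^n\binom nrv^r\Big(\sum_{j=0}^\ell\nu_jj^r\Big)^2 .
$$

The inner sum is a multiple of an $\ell$th finite difference, so it vanishes for $r<\ell$. It is at most $\ell^r$ in absolute value. Since $r!\ge(r/e)^r$, the display is bounded by

$$
\sum_{r\ge\ell}\frac{(2\ell/49)^r}{r!}\le\sum_{r\ge\ell}\Big(\frac{2e}{49}\Big)^r\le4^{-\ell}.
$$

Now change the parities one at a time. By convexity and the triangle inequality, the two original mixtures are within total variation distance $L2^{-\ell}+o(1)\le1/4+o(1)$.

For large $n$, every test between them therefore has average error probability at least $1/4$. Apply this to the test that picks whichever of $c_\theta^\pm$ is closer to a given estimator. It follows that

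$$
R_n(\mathcal M_+\cup\mathcal M_-)\ge\tfrac1{16}h^2(c_\theta^+,c_\theta^-)\asymp\frac{\log n}{n\log\log n}.\qquad\square
$$
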